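# Robust Estimation of the Weighted Average Treatment Effect with Convex and Locally Correct Working Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted average treatment effect (WATE) compares two interventions in a target population, which is often described by a function of the propensity score. For an affine target function, Tao and Fu gave an estimator that is consistent when the propensity model or the outcome model is correct. We keep the form of that estimator and change how its fitted values are produced. Take any analytic target function and any $K$ working models defined by convex pointwise or integral restrictions on the conditional means. With a nonatomic covariate distribution, one estimator attains the minimax risk of each model, up to a constant factor and an additive term $n^{-1/2}+n^{-1}\log K$. This term is sharp, and convexity cannot be dropped. For affine target functions we also obtain local double robustness. The estimator is root-$n$ consistent and efficient when the propensity model holds only on an unknown region, from a class of limited entropy, and the outcome model holds only on its complement. In that setting neither nuisance function is uniformly estimable.

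## 1 Introduction

Every treatment comparison refers to a population. The WATE [1] specifies that population by weighting the covariate distribution with a target function $h$ of the propensity score $\pi$. The choices $h=1$, $\pi$, $1-\pi$ and $\pi(1-\pi)$ give the average effects for all patients (ATE), the treated (ATT), the controls (ATC) and the overlap population (ATO) [2]. Estimation from observational data relies on working models, and their quality can vary across patients. In one group, prescribing may follow a guideline while the response is hard to model. In another, prescribing may be idiosyncratic while the response is well understood. The analyst seldom knows where one group ends.

Building on augmented inverse probability weighting [3], Tao and Fu [4, Theorem 3] treated $h=a+b\pi$. They proved consistency when either the propensity model or the outcome model is correct. Related work allows a fixed number of candidate models [5], and flexible learners with a small product of errors [6], including for nonlinear $h$ [7]. Calibration can give root-$n$ inference when only one nuisance function is well estimated [8, 9]. Lower bounds over $L_2$ neighborhoods of given fits are proved in [10, 11].

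The closest results separate approximation error from stochastic error. Extending [12], Gu [13] obtained the optimal rate $n^{-1/2}+\delta_\pi\delta_m+\delta_s^2$ in the partial linear model, with extensions to the ATE. Here $\delta_\pi,\delta_m$ are the $L_2$ approximation errors of a learner and $\delta_s$ is its stochastic error. The procedure is tuned using these errors. Hu and Simchi-Levi [14] determined the minimax risk with two different learners. All these guarantees need at least one nuisance function to be well approximated over the whole covariate space.

This paper goes further in two ways. First, we replace particular types of working model by all convex pointwise or integral restrictions. We determine the minimax risk of each such model, up to constants and $n^{-1/2}$, and attain these risks simultaneously. Second, we show that the correct model may change from one part of the covariate space to another, at an unknown boundary. We also show that no other pointwise convex restriction permits uniformly consistent estimation for affine $h$.

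The construction uses several existing ideas. Fitted values are chosen by the fixed-point method of defensive forecasting [15], with Catoni's quadratic factor [16] for unbounded outcomes. Kosoy [17] used fixed points to make forecasts approach every correct convex model. Predictors that apply only on a region go back to [18], and sequential one-step estimators appear in [19]. Our lower bounds use random mixtures in the manner of [20]. For related minimax theory under convexity, see [21, 22]. The main new step is Proposition 2, which couples one estimator to an estimator for each correct model with error of order $n^{-1}\log K$.

Section 2 gives the estimator and the results, Section 3 gives examples, and Section 4 discusses limitations. Longer proofs are in the Appendix.

## 2 Weighted average treatment effect (WATE)

### 2.1 Definition and identifiability

We observe $n$ independent copies of $(X,A,Y)$, where $X$ is a Euclidean covariate vector with law $\nu$ and $A\in\{0,1\}$. Write $\pi(x)=\Pr(A=1\mid X=x)$ and $m_t(x)=E(Y\mid A=t,X=x)$. Under consistency and strong ignorability, the WATE equals
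$$\tau=\frac{E[h\{\pi(X)\}\{m_1(X)-m_0(X)\}]}{E[h\{\pi(X)\}]}.$$
We assume throughout:

1. $\varepsilon\le\pi\le1-\varepsilon$ for a known $\varepsilon\in(0,1/2)$.
2. $E(Y^2\mid A,X)\le1$. Any known bound can be rescaled to 1.
3. On $[\varepsilon,1-\varepsilon]$, $h$ has a Lipschitz derivative and $0<h_-\le h\le h_+$.

In particular $|m_t|\le1$ and $|\tau|\le2$. The letter $C$ denotes positive constants that depend only on $h$ and $\varepsilon$.

Let $T=(A,AY,(1-A)Y)$ and $z(p,q_1,q_0)=(p,\,pq_1,\,(1-p)q_0)$. The conditional mean $\mu(x)=E(T\mid X=x)=z\{\pi(x),m_1(x),m_0(x)\}$ lies in the convex polytope
$$\mathcal Z=\{z(p,q_1,q_0):\ \varepsilon\le p\le1-\varepsilon,\ |q_1|\le1,\ |q_0|\le1\}.$$
Since $E(|T|^2\mid X)\le2$ and $|z|^2\le2$, we have $E(|T-z|^2\mid X)\le8$ on $\mathcal Z$. Define
$$N(z)=h(p)(q_1-q_0),\qquad D(z)=h(p),\qquad H=N-\tau D.$$
These functions have Lipschitz gradients in $z$, and $EH\{\mu(X)\}=0$.

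For a function $G$ on $\mathcal Z$, put $G[T;z]=G(z)+\nabla G(z)\cdot(T-z)$. Differentiation gives $D[T;z]=h(p)+h'(p)(A-p)$ and
$$N[T;z]=D[T;z]\,(q_1-q_0)+h(p)\left\{\frac{A(Y-q_1)}{p}-\frac{(1-A)(Y-q_0)}{1-p}\right\}.$$
Given fitted values $z_1,\dots,z_n\in\mathcal Z$, our estimator is
$$\hat\tau=\frac{\sum_iN[T_i;z_i]}{\sum_iD[T_i;z_i]},\tag{1}$$
truncated to $[-3,3]$ and set to zero if the denominator vanishes. For $h=a+b\pi$ we have $D[T;z]=a+bA$, and (1) is the formula of Tao and Fu.

The bias is governed by $R(y,z)=H(y)-H[y;z]$. For $y=z(\pi,m_1,m_0)$ and $z=z(p,q_1,q_0)$, substitution gives
$$\begin{aligned}R(y,z)={}&\{h(\pi)-h(p)-h'(p)(\pi-p)\}(m_1-m_0-\tau)\\&-(\pi-p)\Big[\Big\{\frac{h(p)}p-h'(p)\Big\}(m_1-q_1)+\Big\{\frac{h(p)}{1-p}+h'(p)\Big\}(m_0-q_0)\Big].\end{aligned}\tag{2}$$
For affine $h$, the first line vanishes and the two coefficients in the second line are $a/p$ and $(a+b)/(1-p)$.

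We use two consequences of the definitions. For $z,z^*,\mu\in\mathcal Z$ and $G\in\{N,D\}$,
$$H[T;z^*]=H[T;\mu]+\{\nabla H(z^*)-\nabla H(\mu)\}\cdot(T-\mu)-R(\mu,z^*),\tag{3}$$
$$\big|G[T;z^*]-G[T;z]-\{\nabla G(z^*)-\nabla G(z)\}\cdot(T-z)\big|=\big|G[z;z^*]-G(z)\big|\le C|z^*-z|^2.\tag{4}$$

### 2.2 Estimation of the WATE with convex working models

A *convex working model* is given by a function $\varphi(x,z)\in[0,\infty]$ that is convex and lower semicontinuous in $z\in\mathcal Z$ and vanishes at some measurable center $z=c(x)$. We take $\varphi$ to be a normal integrand [23, Chapter 14], so that the minimizers below are measurable. The model is
$$\mathcal M(\varphi)=\{P:\ E\varphi\{X,\mu(X)\}\le1\}.$$
If $\varphi$ takes only the values $0$ and $\infty$, the model says that $\mu(x)$ lies in a convex set $K(x)$. Specifying $\pi(x)$, specifying $m_t(x)$, or placing error bars on them are restrictions of this kind. Finite $\varphi$ gives weighted $L_s$ neighborhoods, among others. A parametric model is a union of such models, one for each parameter value.

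Define the *width* of the model at $P$ by
$$\Omega(\varphi,P)=\sup\big\{E|R\{\mu(X),\xi\}|:\ E\varphi(X,\xi)\le2\big\}.$$
The supremum is over all joint laws of $(X,\xi)$ with $X\sim\nu$ and $\xi\in\mathcal Z$. The minimax risk when both the model and $\nu$ are known is
$$\mathfrak R_n(\varphi,\nu)=\inf_{\tilde\tau}\ \sup_{P\in\mathcal M(\varphi),\,P_X=\nu}E_P|\tilde\tau-\tau(P)|.$$

Our fitted values are *predictable*: $z_i$ depends on all covariates and on $T_1,\dots,T_{i-1}$. Write $\mu_i=\mu(X_i)$, and let $E_X$ denote expectation given all covariates. A *test* is a sequence of continuous maps $v_i:\mathcal Z\to\mathbb R^3$, $i\le n$, which may depend on the covariates.

Take countably many tests $(v_{j,i})_i$ with weights $\omega_j>0$ and $\sum_j\omega_j\le1$, and set $W_{j,0}=\omega_j$. At step $i$, form
$$V_i(z)=\sum_jW_{j,i-1}\frac{v_{j,i}(z)}{1+4|v_{j,i}(z)|^2}.$$
Let $z_i$ be the first point of a fixed dense sequence in $\mathcal Z$ such that
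$$\max_{y\in\mathcal Z}V_i(z_i)\cdot(y-z_i)\le1/n.\tag{5}$$
Then put $e_{j,i}=v_{j,i}(z_i)\cdot(T_i-z_i)$ and update
$$W_{j,i}=W_{j,i-1}\,\frac{1+e_{j,i}+e_{j,i}^2/2}{1+4|v_{j,i}(z_i)|^2}.$$

**Lemma 1.** *The fitted values exist, and for every $j$,*
$$E_X\Big\{\sum_iv_{j,i}(z_i)\cdot(T_i-z_i)\Big\}_+\le\log(3/\omega_j)+8E_X\sum_i|v_{j,i}(z_i)|^2.$$

Now take convex working models $\varphi_1,\varphi_2,\dots$ with weights $w_k>0$ and $\sum_kw_k\le1$. Put $\ell_k=\log(60/w_k)$ and $\lambda_k=16\ell_k/n$. The proximal map
$$\Pi_{k,i}(z)=\arg\min_{y\in\mathcal Z}\{\lambda_k\varphi_k(X_i,y)+|y-z|^2/2\}$$
is 1-Lipschitz and moves $z$ toward model $k$. Each model contributes five tests, each of weight $w_k/20$:
$$\frac{\Pi_{k,i}(z)-z}{16},\qquad\pm[\nabla N\{\Pi_{k,i}(z)\}-\nabla N(z)],\qquad\pm[\nabla D\{\Pi_{k,i}(z)\}-\nabla D(z)].\tag{6}$$
The first keeps the fitted values near a correct model. The others remove the first-order effect of the remaining distance. We add the test $-n^{-1/2}\nabla D(z)$ with weight $1/4$. Further tests of total weight $1/2$ may be added without affecting the results of this subsection.

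**Proposition 2.** *Let $P\in\mathcal M(\varphi_k)$ and $z_i^*=\Pi_{k,i}(z_i)$. Then*
$$E\sum_i|z_i^*-z_i|^2\le64\ell_k,\qquad\frac1n\sum_iE\varphi_k(X_i,z_i^*)\le2,\qquad E\Big|\sum_i\{H[T_i;z_i]-H[T_i;z_i^*]\}\Big|\le C\ell_k.$$

*Proof.* Put $d_i=z_i^*-z_i$. Optimality of $z_i^*$ and convexity give $d_i\cdot(\mu_i-z_i^*)\ge\lambda_k\{\varphi_k(X_i,z_i^*)-\varphi_k(X_i,\mu_i)\}$. Hence
$$E\sum_id_i\cdot(\mu_i-z_i)\ge E\sum_i|d_i|^2+\lambda_kE\sum_i\varphi_k(X_i,z_i^*)-n\lambda_k.$$
By predictability, $\mu_i$ can be replaced by $T_i$ on the left. Lemma 1 for the first test in (6) then bounds the left side by $16\ell_k+\frac12E\sum_i|d_i|^2$. Therefore
$$\tfrac12E\sum_i|d_i|^2+\lambda_kE\sum_i\varphi_k(X_i,z_i^*)\le32\ell_k,$$
which gives the first two claims. For $G\in\{N,D\}$, Lemma 1 for the other tests gives
$$E\Big|\sum_i\{\nabla G(z_i^*)-\nabla G(z_i)\}\cdot(T_i-z_i)\Big|\le2\ell_k+CE\sum_i|d_i|^2\le C\ell_k.$$
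The third claim follows from (4) and $|\tau|\le2$. $\square$

**Theorem 3.** *Under Assumptions 1–3, the estimator (1) has the following properties for every $n$ and every $k$.*

1. ***Multiple robustness:*** *for every $P\in\mathcal M(\varphi_k)$,*
$$E_P|\hat\tau-\tau|\le C\Big\{\Omega(\varphi_k,P)+\frac1{\sqrt n}+\frac{\log(1/w_k)}n\Big\}.$$
2. ***Simultaneous minimax optimality:*** *suppose that $h$ is real analytic on a neighborhood of $[\varepsilon,1-\varepsilon]$ and that $\nu$ is nonatomic. Then $\Omega(\varphi_k,P)\le C\,\mathfrak R_n(\varphi_k,\nu)$ for every $P\in\mathcal M(\varphi_k)$ with $P_X=\nu$. Consequently*
$$\sup_{P\in\mathcal M(\varphi_k),\,P_X=\nu}E_P|\hat\tau-\tau|\le C\Big\{\mathfrak R_n(\varphi_k,\nu)+\frac1{\sqrt n}+\frac{\log(1/w_k)}n\Big\}.$$

The second property is proved in the Appendix. For the first, apply Lemma 1 to the test $-n^{-1/2}\nabla D$. It gives $n^{-1}\sum_iD[T_i;z_i]\ge h_--U/\sqrt n$ with $U\ge0$ and $EU\le C$. By Markov's inequality, this average is below $h_-/2$ with probability at most $C/\sqrt n$, and on that event the error is at most 5. Otherwise the error is at most $(2/h_-)|n^{-1}\sum_iH[T_i;z_i]|$.

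For any predictable $z_i^*\in\mathcal Z$, the first terms on the right of (3) are independent and centered. The second terms are martingale differences given the covariates. Both have bounded variance. Thus
$$E|\hat\tau-\tau|\le\frac C{\sqrt n}+\frac CnE\Big|\sum_i\{H[T_i;z_i]-H[T_i;z_i^*]\}\Big|+\frac Cn\sum_iE|R(\mu_i,z_i^*)|.\tag{7}$$
Take $z_i^*$ from Proposition 2, and let $I$ be an independent uniform index. Then $X_I\sim\nu$ and $E\varphi_k(X_I,z_I^*)\le2$, so the last average in (7) is at most $\Omega(\varphi_k,P)$. Proposition 2 bounds the middle term, and the first property follows.

**Remark.** The estimator does not use $\nu$ or knowledge of which model is correct. With $K$ equally weighted models, the cost of not knowing is $n^{-1}\log K$, whereas a union bound over $K$ root-$n$ estimators would cost $(n^{-1}\log K)^{1/2}$. Analyticity holds for the ATE, ATT, ATC and ATO, and for entropy and beta weights.

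### 2.3 Estimation of the WATE with locally correct models

Let $h=a+b\pi$. Call arm 1 *relevant* if $a\ne0$, and arm 0 relevant if $a+b\ne0$. Let $\Theta$ be a class of functions $\theta=(1_S,f,g_1,g_0)$, where $S$ is a covariate region, $\varepsilon\le f\le1-\varepsilon$ and $|g_t|\le1$. We say that $\Theta$ is *locally correct* if, for some $\theta\in\Theta$, almost surely
$$\pi=f\ \text{ on }S,\qquad m_t=g_t\ \text{ off }S\ \text{ for each relevant arm }t.\tag{8}$$
Beyond Assumptions 1 and 2, $\pi$ is arbitrary off $S$ and $m_t$ is arbitrary on $S$. Ordinary double robustness is the case in which $S$ is empty or the whole space.

By the familiar product form of (2), the true $f,g_1,g_0$ would give zero bias. The difficulty is that they must be found without knowing where they apply.

Let $\mathcal E\ge1$ be a nonincreasing entropy bound. That is, for every sample and $u\in(0,1]$, the class $\Theta$ has a measurably chosen $u$-net of size at most $\exp\mathcal E(u)$ in the norm $\{n^{-1}\sum_i|\theta(X_i)|^2\}^{1/2}$. Choose $r\in(0,1]$ with
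$$\int_{r^2/4}^r\sqrt{\mathcal E(u)}\,du\le\sqrt n\,r^2.\tag{9}$$

For $x\in S$, let $\rho_\theta(x,z)$ be obtained from $z=z(p,q_1,q_0)$ by replacing $p$ with $f(x)$. For $x\notin S$, replace each relevant $q_t$ with $g_t(x)$ instead. The range $K_\theta(x)$ of $\rho_\theta(x,\cdot)$ is closed and convex, because it is defined within $\mathcal Z$ by linear equations. Put $\Gamma_{\theta,i}(z)=\nabla N\{\rho_\theta(X_i,z)\}$.

Let $r_j=2^{-j}r$, and let $J$ be the first index with $r_J\le r^2$. Take $r_j$-nets $\Theta_j$ and put $l_j=\mathcal E(r_j)+j$. We add the following tests, with those at level $j$ sharing weight $2^{-j-2}$ equally.

- Level 0: for $\theta\in\Theta_0$, the tests $\{\operatorname{proj}_{K_\theta(X_i)}(z)-z\}/16$ and $\pm\{\Gamma_{\theta,i}(z)-\nabla N(z)\}$.
- Level $1\le j\le J$: for $(\theta,\theta')\in\Theta_j\times\Theta_{j-1}$, the tests $\pm r_j^{-1}(l_j/n)^{1/2}\{\Gamma_{\theta,i}(z)-\Gamma_{\theta',i}(z)\}$.

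**Theorem 4 (local double robustness).** *Under Assumptions 1–3, let $h$ be affine and let $r$ satisfy (9). Whenever $\Theta$ is locally correct,*
$$E|\hat\tau-\tau|\le C(n^{-1/2}+r^2).$$

For efficiency, include among the working models the functions $\varphi(x,z)=s|z-c(x)|^2$, with positive weights that do not depend on $n$. Here $s$ ranges over the positive integers, and $c$ over a countable set that is dense in $L_2(\nu)$ among $\mathcal Z$-valued functions. Step functions on rational boxes, with values in a countable dense subset of $\mathcal Z$, serve for every $\nu$.

**Theorem 5 (efficiency).** *Include these models and fix $P$. Suppose that either*

- *(a) Theorem 4 applies with $r=o(n^{-1/4})$, or*
- *(b) $h$ is any target function satisfying Assumption 3, and $P\in\mathcal M(\varphi_{k_n})$ with $\Omega(\varphi_{k_n},P)+n^{-1}\log(1/w_{k_n})=o(n^{-1/2})$.*

*Then*
$$\hat\tau-\tau=\frac1n\sum_i\frac{H[T_i;\mu_i]}{Eh\{\pi(X)\}}+o_P(n^{-1/2}).$$
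*The variance of the summand is consistently estimated by $n\sum_i(N[T_i;z_i]-\hat\tau D[T_i;z_i])^2/(\sum_iD[T_i;z_i])^2$.*

The summand is the efficient influence function of the WATE in the nonparametric model [7, Theorem 3.1]. Wald intervals are therefore asymptotically valid at $P$ when its variance is positive.

### 2.4 Limits of robust estimation

Among pointwise convex restrictions, the alternatives in (8) are the only ones that work.

**Proposition 6.** *Let $h$ be affine and $\nu$ nonatomic. Let the convex working model $\varphi(x,\cdot)$ be $0$ on $K(x)$ and $\infty$ elsewhere. Then $\mathfrak R_n(\varphi,\nu)\to0$ if and only if, for almost every $x$, either $p$ is constant on $K(x)$ or each relevant $q_t$ is constant on $K(x)$.*

The additive terms in Theorem 3 are also necessary.

**Proposition 7.** *Let $\nu$ be uniform on $[0,1]$ and $M\ge2$. There are laws $P_0,\dots,P_M$, each in a convex working model of width zero, such that every estimator satisfies*
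$$\max_jE_{P_j}|\tilde\tau-\tau(P_j)|\ge C^{-1}\min\{1,n^{-1}\log M\}.$$
*Under $P_0$ we have $\pi\equiv1/2$. The laws $P_1,\dots,P_M$ satisfy (8) with the same $f,g_1,g_0$ and different regions. There are also two laws, each in a model of width zero, for which the maximum risk is at least $C^{-1}n^{-1/2}$.*

Thus the class of regions must be restricted. The proposition also shows that Theorem 3 fails without convexity. For affine $h$ and fixed $f,g_1,g_0$, consider the nonconvex restriction that at each $x$ either $\pi(x)=f(x)$ or $(m_1,m_0)(x)=(g_1,g_0)(x)$. By (2), it permits root-$n$ estimation, as does the restriction $\pi\equiv1/2$. Taking $M\ge e^n$ shows that the minimax risk over their union can stay bounded away from zero.

## 3 Examples

**Ordinary fitting under local correctness.** Let $X$ be uniform on $[0,1]$, $S=[0,1/2]$ and $Y=1_S(X)$. Let $\pi=1/2$ on $S$ and $\pi=1/4$ elsewhere. Then $\tau=0$, and intercept-only models satisfy (8). If they are fitted by maximum likelihood and least squares, the estimator of [4] equals the difference in arm means. It converges to $2/3-2/5=4/15$. With intervals as regions, our estimator is root-$n$ consistent. It remains so if $\pi$ off $S$ and $m_t$ on $S$ are changed arbitrarily within Assumptions 1 and 2.

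**Rates under local correctness.** Standard entropy bounds [24, Sections 2.6–2.7] give the following solutions of (9). If the listed value exceeds 1, the risk bound is trivial.

| Working functions and regions | Order of $r^2$ |
|---|---|
| Finite $\Theta$ | $n^{-1}\log(e\lvert\Theta\rvert)$ |
| Subgraphs and regions of VC dimension at most $V$ | $n^{-1}V\log(en)$ |
| Truncated $s$-sparse generalized linear models and $s$-sparse half-spaces in $\mathbb R^d$ | $n^{-1}s\log(end)$ |
| Hölder balls of order $\gamma>d/2$ on $[0,1]^d$ and a fixed VC class of regions | $n^{-2\gamma/(2\gamma+d)}$ |

Theorem 5(a) applies whenever a fixed bound $\mathcal E$ has $\int_0^1\sqrt{\mathcal E}<\infty$. Indeed, (9) then holds eventually at $r=\eta n^{-1/4}$ for every $\eta>0$.

**Local error bars.** The restrictions $|p-f(x)|\le\alpha(x)$ and $|q_t-g_t(x)|\le\beta(x)$ are linear inequalities in $z$. By (2), the width is at most
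$$C\,E\big[\alpha(X)\beta(X)+\alpha(X)^2|m_1(X)-m_0(X)-\tau|\big].$$
The second term is absent for affine $h$. The quantity $E(\alpha\beta)$ can vanish while $\|\alpha\|_2\|\beta\|_2$ is of order one.

**Norm neighborhoods.** For constants $\alpha,\beta>0$ and conjugate exponents $s,s'\in(1,\infty)$, take
$$2\varphi=\Big(\frac{|p-f|}{\alpha}\Big)^s+\Big(\frac{p|q_1-g_1|+(1-p)|q_0-g_0|}{\beta}\Big)^{s'}.$$
This is convex in $z$. For affine $h$, Hölder's inequality gives $\Omega\le C\alpha\beta$. Use $K$ candidate triples $(f,g_1,g_0)$ and dyadic $\alpha,\beta$ between $1/n$ and 2. Theorem 3 gives risk at most
$$C\Big\{n^{-1/2}+n^{-1}\log K+\min_{(f,g_1,g_0)}\|\pi-f\|_s\sum_t\|m_t-g_t\|_{s'}\Big\}.$$
The case $s=2$ is the finite-class analogue of the rate in [13].

## 4 Discussion

With suitably chosen fitted values, the augmented estimator adapts to any countable family of convex working models at a sharp logarithmic cost. For affine target functions, it needs only one correct model at each covariate value, provided the possible regions have limited entropy.

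The results have limitations. We use known overlap and second-moment bounds, which are stronger than the positivity condition in [4]. Nonsmooth targets, such as matching weights and hard trimming, are not covered. Infinite classes enter through covering numbers, so we do not recover every bound in [13, 14] stated through local Rademacher complexity. Each fitted value requires only a three-dimensional search, but the number of tests can be exponential in the model dimension. The estimator also depends on the order of the observations. We have not studied its numerical performance, and a fast implementation for large classes remains open.

## Appendix

*Proof of Lemma 1.* Condition on the covariates. Every update factor is positive and at most $1+|T_i-z_i|+|T_i-z_i|^2$. So $\bar W_i=\sum_jW_{j,i}$ stays finite. Since $|v|/(1+4|v|^2)\le1/4$, the series for $V_i$ converges uniformly and $V_i$ is continuous.

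By Brouwer's theorem, $z\mapsto\operatorname{proj}_{\mathcal Z}\{z+V_i(z)\}$ has a fixed point. The continuous function $z\mapsto\max_yV_i(z)\cdot(y-z)$ vanishes there. Hence some point of the dense sequence satisfies (5).

Given the past, $e_{j,i}$ has mean $v_{j,i}(z_i)\cdot(\mu_i-z_i)$ and second moment at most $8|v_{j,i}(z_i)|^2$. Therefore
$$E_X(\bar W_i\mid T_1,\dots,T_{i-1})\le\bar W_{i-1}+V_i(z_i)\cdot(\mu_i-z_i)\le\bar W_{i-1}+1/n,$$
and $E_X\bar W_n\le2$.

For real $u$, $(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1$. Thus $\log(1+u+u^2/2)\ge-\log(1-u+u^2/2)\ge u-u^2/2$. Taking logarithms in $W_{j,n}\le1+\bar W_n$ yields
$$\sum_ie_{j,i}\le\log(1/\omega_j)+\log(1+\bar W_n)+\sum_i\{e_{j,i}^2/2+4|v_{j,i}(z_i)|^2\}.$$
The right side is nonnegative. Take positive parts and expectations, and use $E_X\log(1+\bar W_n)\le\log3$. $\square$

The second property of Theorem 3 needs two lemmas. For $z=z(p,q_1,q_0)$, define a law $Q_z$ on $\{0,1\}\times\{-1,1\}$ by
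$$Q_z(1,y)=p(1+yq_1)/2,\qquad Q_z(0,y)=(1-p)(1+yq_0)/2.$$
It is affine in $z$, satisfies Assumptions 1 and 2, and gives $T$ mean $z$. Call a random $\xi\in\mathcal Z$ *admissible* if $E\varphi(X,\xi)\le1$, and write $\tau[\xi]=EN(\xi)/ED(\xi)$.

**Lemma 8.** *Let $\nu$ be nonatomic. If $\xi,\xi'$ are admissible and $E(\xi\mid X)=E(\xi'\mid X)$, then $|\tau[\xi]-\tau[\xi']|\le2\mathfrak R_n(\varphi,\nu)$.*

*Proof.* We may assume that both expectations of $\varphi$ are below 1. Otherwise replace $\xi$ by $(1-\eta)\xi+\eta c(X)$, do the same for $\xi'$, and let $\eta\downarrow0$ at the end.

Represent $(X,\xi)$ in law as $(X,\Xi(X,U))$, with $U$ uniform and independent of $X$. Partition the covariate space into $M$ cells of probability $1/M$, and draw independent uniforms $U_1,\dots,U_M$. Define a random law with $X\sim\nu$ and conditional law $Q_{\Xi(x,U_l)}$ for $x$ in cell $l$.

For integrable $g(x,u)$, the sum $\sum_l\int_{\text{cell }l}g(x,U_l)\,d\nu(x)$ converges in $L_1$ to $Eg(X,U)$ as $M\to\infty$. For bounded $g$ its variance is $O(1/M)$, and truncation gives the general case. Apply this to $\varphi$, $N$ and $D$ evaluated at $\Xi$. The random law belongs to $\mathcal M(\varphi)$ with probability tending to one, and its WATE tends in probability to $\tau[\xi]$. Repeat the construction for $\xi'$.

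If $X_1,\dots,X_n$ fall in distinct cells, then under either mixture the pairs $(A_i,Y_i)$ are conditionally independent with laws $Q_{E(\xi\mid X=X_i)}$. The two mixtures are thus within $n^2/M$ in total variation. An estimator with maximum risk $B$, truncated to $[-2,2]$, therefore satisfies
$$|\tau[\xi]-\tau[\xi']|\le2B+4n^2/M+o(1).$$
Let $M\to\infty$. $\square$

Let $\Delta=\{y\in[0,1]^2:y_1+y_2\le1\}$. For $s=(z^0,z^1,z^2,t)\in\mathcal Z^3\times[-2,2]$, put
$$\psi_s(y)=(N-tD)\{z^0+y_1(z^1-z^0)+y_2(z^2-z^0)\}.$$
For a function $\psi$ on $\Delta$, write $\delta\psi(y,y')=\{\psi(y)+\psi(y')\}/2-\psi\{(y+y')/2\}$. Norms of $\delta\psi$ refer to the uniform law on $(\Delta/2)^2$, and matrices carry the Frobenius norm.

**Lemma 9.** *If $h$ is analytic, then $\max_\Delta|\nabla^2\psi_s|\le C\|\delta\psi_s\|_1$ for all $s$.*

*Proof.* We first prove the bound with $\|\cdot\|_2$. We use the curve selection lemma [25]: if a point lies in the closure of a semianalytic set, there is a real analytic curve through that point at parameter 0 that lies in the set for all small positive parameters.

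The set
$$\{(s,y,u)\in(\mathcal Z^3\times[-2,2])\times\Delta\times(0,1]:\ \|\delta\psi_s\|_2^2<u|\nabla^2\psi_s(y)|^2\}$$
is bounded and semianalytic, since both sides of the inequality are analytic. If the bound fails, its closure contains a point with $u=0$. Take a curve $(s(\eta),y(\eta),u(\eta))$ as above, with $u(0)=0$.

Let $\psi^{(j)}(y)$ be the Taylor coefficients of $\psi_{s(\eta)}(y)$ in $\eta$. They are analytic near $\Delta$. They are not all affine, because the Hessian along the curve is nonzero for small $\eta>0$. Let $j$ be the first index with $\psi^{(j)}$ not affine. Taylor's formula, uniformly on $\Delta$, gives
$$\max_\Delta|\nabla^2\psi_{s(\eta)}|=O(\eta^j),\qquad\|\delta\psi_{s(\eta)}\|_2=\eta^j\|\delta\psi^{(j)}\|_2+O(\eta^{j+1}).$$
If $\|\delta\psi^{(j)}\|_2=0$, then $\psi^{(j)}$ is affine on $\Delta/2$, and so on $\Delta$ by analyticity. Hence this norm is positive. The defining inequality now keeps $u(\eta)$ bounded away from zero, a contradiction.

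Finally, $B=\max_\Delta|\nabla^2\psi_s|$ bounds $|\delta\psi_s|$. So $B^2\le C\|\delta\psi_s\|_2^2\le CB\|\delta\psi_s\|_1$. $\square$

*Proof of Theorem 3, Property 2.* Write $\varphi=\varphi_k$ and $\mathfrak R=\mathfrak R_n(\varphi,\nu)$. Fix $P\in\mathcal M(\varphi)$ and $\xi$ with $E\varphi(X,\xi)\le2$. Put
$$Z(y)=c(X)+y_1\{\mu(X)-c(X)\}+y_2\{\xi-c(X)\},\qquad\psi(y)=H\{Z(y)\}.$$
Taylor's formula between $(0,1)$ and $(1,0)$ gives $|R\{\mu(X),\xi\}|\le\max_\Delta|\nabla^2\psi|$. By Lemma 9 and Fubini's theorem, there are nonrandom $y^+,y^-\in\Delta/2$ with
$$E|R\{\mu(X),\xi\}|\le C\,E|\delta\psi(y^+,y^-)|.$$
Both $Z(y^\pm)$ are admissible, because $E\varphi\{X,Z(y)\}\le y_1+2y_2\le1$ on $\Delta/2$.

One sign of $\delta\psi(y^+,y^-)$ carries at least half of its absolute expectation. Set $\xi^\pm=Z(y^\pm)$ on the event with that sign, and $\xi^\pm=c(X)$ otherwise. Let $\zeta=(\xi^++\xi^-)/2$. Let $\zeta'$ equal $\xi^+$ or $\xi^-$ according to an independent fair coin. Then $\zeta,\zeta'$ are admissible, have the same conditional mean given $X$, and satisfy
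$$E|R\{\mu(X),\xi\}|\le C\,|EH(\zeta')-EH(\zeta)|.\tag{10}$$

Let $\mathbf u,\mathbf u',\mathbf u_0\in\mathbb R^2$ be the expectations of $(N,D)$ at $\zeta,\zeta',\mu(X)$. Lemma 8 gives
$$|\det(\mathbf u'-\mathbf u,\mathbf u)|=ED(\zeta)\,ED(\zeta')\,|\tau[\zeta']-\tau[\zeta]|\le2h_+^2\mathfrak R.$$
Now replace each of $\zeta,\zeta'$ by $\mu(X)$ with probability $1/2$, using another independent coin. Lemma 8 still applies and gives $|\det(\mathbf u'-\mathbf u,\mathbf u+\mathbf u_0)|\le8h_+^2\mathfrak R$. Since $\mathbf u_0=ED\{\mu(X)\}\,(\tau,1)$, subtraction yields
$$h_-|EH(\zeta')-EH(\zeta)|\le|\det(\mathbf u'-\mathbf u,\mathbf u_0)|\le10h_+^2\mathfrak R.$$
Combine this with (10) and take the supremum over $\xi$. $\square$

*Proof of Theorem 4.* The map $\rho_\theta(x,\cdot)$ is $C$-Lipschitz and is the identity on $K_\theta(x)$. From this and its definition,
$$|\rho_\theta(x,z)-z|\le C\operatorname{dist}\{z,K_\theta(x)\},\qquad|\rho_\theta(x,z)-\rho_{\theta'}(x,z)|\le C|\theta(x)-\theta'(x)|.\tag{11}$$
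For the second bound, note that $|\theta(x)-\theta'(x)|\ge1$ when the regions disagree at $x$.

By monotonicity, $r_j\sqrt{\mathcal E(r_j)}\le2\int_{r_j/2}^{r_j}\sqrt{\mathcal E}$, and $r_J/2\ge r^2/4$. Together with (9) and $\mathcal E\ge1$, this gives
$$l_0\le4nr^2,\qquad\sum_{j\le J}r_j\sqrt{l_j}\le C\sqrt n\,r^2.\tag{12}$$
A test at level $j$ has $\log(3/\omega)\le Cl_j$.

Condition on the covariates. Let $\theta$ satisfy (8), and let $\theta_j$ be a nearest point of $\Theta_j$. Put $z_i^*=\rho_\theta(X_i,z_i)$. By (2) and (8), $R(\mu_i,z_i^*)=0$.

Let $d_i=\operatorname{proj}_{K_{\theta_0}(X_i)}(z_i)-z_i$ and $b_i=\operatorname{dist}\{\mu_i,K_{\theta_0}(X_i)\}$. Since $\mu_i=\rho_\theta(X_i,\mu_i)$, (11) gives $\sum_ib_i^2\le Cnr^2$. The projection inequality gives
$$d_i\cdot(\mu_i-z_i)\ge|d_i|^2-|d_i|b_i\ge\tfrac34|d_i|^2-b_i^2.$$
By Lemma 1, the expected sum of the left sides is at most $Cl_0+\frac12E_X\sum_i|d_i|^2$. Hence $E_X\sum_i|d_i|^2\le Cnr^2$, and (11) gives
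$$E_X\sum_i|\rho_{\theta_0}(X_i,z_i)-z_i|^2+E_X\sum_i|z_i^*-z_i|^2\le Cnr^2.\tag{13}$$

Evaluating all maps at $z_i$, write
$$\nabla N(z_i^*)-\nabla N(z_i)=(\Gamma_{\theta_0,i}-\nabla N)+\sum_{j=1}^J(\Gamma_{\theta_j,i}-\Gamma_{\theta_{j-1},i})+(\Gamma_{\theta,i}-\Gamma_{\theta_J,i}).$$
For each term, take the inner product with $T_i-z_i$, sum over $i$, and bound the expected absolute value.

- The first term contributes at most $Cnr^2$, by Lemma 1, (12) and (13).
- At level $j$, the empirical distance between $\theta_j$ and $\theta_{j-1}$ is at most $3r_j$. By (11), the scaled test has $\sum_i|v_i|^2\le Cl_j$. Lemma 1 bounds the contribution by $Cr_j\sqrt{nl_j}$.
- The last term contributes at most $C\sum_i|\theta(X_i)-\theta_J(X_i)|\le Cnr^2$.

By (12), the total is at most $Cnr^2$. As $D[T;z]$ does not depend on $z$, (4) and (13) give
$$E\Big|\sum_i\{H[T_i;z_i]-H[T_i;z_i^*]\}\Big|\le Cnr^2.\tag{14}$$
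Now apply (7). $\square$

*Proof of Theorem 5.* For each integer $s$, choose an included $c$ with $E|\mu(X)-c(X)|^2\le1/s$. Proposition 2 for that model, whose value $\ell$ does not depend on $n$, gives
$$n^{-1}\sum_iE|z_i-\mu_i|^2\le3(64\ell/n+2/s+1/s).$$
Let $n\to\infty$ and then $s\to\infty$. The left side tends to zero.

In case (a), take $z_i^*$ from the preceding proof and use (13) and (14). In case (b), take it from Proposition 2 with $k=k_n$. In both cases $n^{-1}\sum_iE|z_i^*-\mu_i|^2\to0$, and the last two terms of (7) are $o(n^{-1/2})$. The average of the martingale terms in (3) has variance at most $Cn^{-2}\sum_iE|z_i^*-\mu_i|^2=o(1/n)$. Thus
$$n^{-1}\sum_iH[T_i;z_i]=n^{-1}\sum_iH[T_i;\mu_i]+o_P(n^{-1/2}).$$
For $G\in\{N,D\}$, (4) and predictability give $E(G[T_i;z_i]-G[T_i;\mu_i])^2\le CE|z_i-\mu_i|^2$. By the law of large numbers, $n^{-1}\sum_iD[T_i;z_i]\to Eh\{\pi(X)\}$ in probability. The truncation in (1) is inactive with probability tending to one, so the expansion follows. The same mean-square bound and the consistency of $\hat\tau$ give consistency of the variance estimator. $\square$

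*Proof of Proposition 6.* Under the stated condition, (2) shows that the width is zero. Theorem 3 then gives $\mathfrak R_n\le Cn^{-1/2}$.

Conversely, suppose $\mathfrak R_n\to0$. By Theorem 3, the width is zero at every law in the model with covariate law $\nu$. There are countably many measurable selections $y_j(x)$ dense in $K(x)$ [23, Theorem 14.5]. Take the conditional law $Q_{y_i(x)}$ and $\xi=y_j(X)$, for all $i,j$. Since $R$ is continuous and does not involve $\tau$ for affine $h$, it vanishes on $K(x)^2$ for almost every $x$.

Take two points of such a $K(x)$ with $p\ne p'$. Applying (2) in both orders gives
$$\frac{a(q_1-q_1')}{u}+\frac{(a+b)(q_0-q_0')}{1-u}=0\qquad\text{for }u=p\text{ and }u=p'.$$
This system forces both numerators to vanish, so the relevant $q_t$ agree. If $p$ is not constant on $K(x)$, any two points with equal $p$ can be compared with a third whose $p$ differs. The relevant $q_t$ are then constant on $K(x)$. $\square$

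*Proof of Proposition 7.* Let $z^0=(1/2,0,0)$ and $z^\pm=z^0\pm(1/2-\varepsilon,\beta_1,\beta_0)$, with $|\beta_t|\le\varepsilon$. Then $z^\pm\in\mathcal Z$, $N(z^0)=0$, and
$$N(z^+)+N(z^-)=\beta_1\Big\{\frac{h(1-\varepsilon)}{1-\varepsilon}-\frac{h(\varepsilon)}{\varepsilon}\Big\}-\beta_0\Big\{\frac{h(1-\varepsilon)}{\varepsilon}-\frac{h(\varepsilon)}{1-\varepsilon}\Big\}.$$
The two braces cannot both vanish, since $h>0$ and $\varepsilon\ne1/2$. Fix $\beta_1,\beta_0$ so that the sum is nonzero.

Put $\delta=\min\{1,n^{-1}\log M\}$. Let $\sigma_1,\dots,\sigma_M$ be Rademacher functions rescaled to $[0,\delta]$ and zero elsewhere, and let $\sigma_0=0$. Under $P_j$, the conditional law given $X=x$ is $Q_{z^0+\sigma_j(x)(z^+-z^0)}$. Each $P_j$ lies in the model that specifies its $\mu$ exactly, which has width zero. We have $\tau(P_0)=0$, while $P_1,\dots,P_M$ share a value $\tau_1$ with $|\tau_1|\ge\delta/C$.

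Write $dQ_{z^\pm}/dQ_{z^0}=1\pm\kappa$, where $|\kappa|\le1$ and $\kappa$ has mean zero. Then $dP_j/dP_0=1+\sigma_j(X)\kappa(A,Y)$. By orthogonality of the $\sigma_j$,
$$\chi^2\Big(M^{-1}\sum_{j\ge1}P_j^n\,\Big\|\,P_0^n\Big)\le\frac{(1+\delta)^n-1}{M}\le1.$$
The total variation distance is at most $1/2$. The risks under $P_0$ and under the mixture therefore sum to at least $|\tau_1|/2$, which proves the bound.

On $[0,\delta]$, let $f=1-\varepsilon$ and let $g_1,g_0$ be the outcome means of $z^-$. Elsewhere let $f=1/2$ and $g_t=0$. Then $P_j$ satisfies (8) with $S=\{\sigma_j=1\}$ for every $j\ge1$.

For the last claim, take binary outcomes with $\pi\equiv1/2$, $m_0\equiv0$, and either $m_1\equiv0$ or $m_1\equiv1/(2\sqrt n)$. The effects differ by $1/(2\sqrt n)$, and the $\chi^2$ divergence is $\{1+1/(8n)\}^n-1\le1$. The same argument applies. $\square$
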